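# Perfect Fairness in Allocating Resources with Unknown Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

When a scarce resource is divided among groups with random demand, a natural requirement is that people in need should be equally likely to receive it, whatever their group. Donahue and Kleinberg studied the cost of this requirement when the demand distributions are known. A planner usually has only a finite record of past demand, and it might seem that fairness can then only be approximate.

We show that it can be exact. We give a simple rule that never exceeds the budget and gives all groups exactly the same probability of service, for all independent demand distributions bounded by the group sizes and for every length of record. It combines the rank argument of conformal prediction with the trade reduction of double auctions. Suppose there are $N$ groups and $m$ observations per group, and individuals are in need with probability at least $p$. The rule then falls short of the best fair allocation by $O\big(\sqrt{\log\min\{N,1/p\}/(pm)}\big)$. This is optimal in all three parameters, even among rules that are allowed to be unfair. Among unbounded distributions, exact fairness remains possible for Exponential and Weibull demand, but for power laws it forces the planner to allocate nothing.

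## 1 Introduction

Many public resources must be put in place before anyone knows where they will be needed. Elzayn et al. [7] proposed a model of fairness for such decisions. A budget is divided among groups, each group produces a random number of *candidates* who need the resource, and candidates in different groups should have about the same chance of being served. They showed how to learn an approximately fair allocation within a parametric family of distributions, observing only the demand that was met.

Donahue and Kleinberg [5] measured the chance of service per person in need, and bounded the loss in *utilization* (the expected number of people served) that fairness can cause. This *Price of Fairness* equals 1 for Exponential distributions and for Weibull distributions of a common shape, and is bounded for a fixed number of power laws. Mettanant and Fakcharoenphol [12] added bounds for concentrated demand.

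The perfectly fair allocations of [5] are computed from the true distributions. A planner who substitutes estimates will make errors, and these need not average out, because the chance of service is a ratio of two unknown expectations. This suggests a question that, to our knowledge, has not been asked: *does a planner need to know the distributions in order to be perfectly fair?*

**The present work: Exact fairness from a finite record.** The answer is no. Theorem 1 gives a rule that equalizes the probabilities of service exactly, using only the group sizes and $m$ weeks of past demand.

We then determine what this costs. Let $p\le 1/4$ be a lower bound on the probability that a random member of any group is in need. Theorems 2 and 3 show that, in the worst case,
$$m=\Theta\!\left(\frac{\log\min\{N,1/p\}}{p\,\varepsilon^2}\right)$$
weeks are necessary and sufficient to come within a small $\varepsilon$ of the best fair probability of service. The required record stops growing once there are $1/p$ groups. The lower bound applies to every rule that brings each group within $\varepsilon$ of that level. Demanding exact equality therefore costs only a constant factor in data.

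Finally, we identify limits. The distribution families of [5] fall on opposite sides of the question (Theorems 4 and 5). Two assumptions of that paper also take on a new role. Spending the whole budget can be incompatible with perfect fairness (Theorem 6), and dropping independence between groups can raise the shortest useful record from one week to exactly $N$ weeks (Theorem 7).

**Important limitations.** Our probabilities of service average over the record and the rule's coin flips, as coverage does in conformal prediction. They need not be equal once a particular record is fixed. We assume that demand is stationary and that the record includes unmet demand. Our loss bounds are additive, and their constants are not optimized.

## 2 Motivating example

Two villages, $A$ and $B$, have three houses each and share one generator. In any week, one house in $A$ loses power with probability $1/2$. Independently, all three houses in $B$ lose power with probability $1/2$. A committee that knows this sends the generator to $A$ with probability $1/4$ and to $B$ otherwise. A house in need is then served with probability $1/4$ in both villages.

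Now suppose the committee knows only last week's outages, $c_A$ and $c_B$. It might send the generator with probabilities proportional to these numbers, tossing a coin if both are zero. Averaging over the four possible records, the generator goes to $A$ with probability $7/16$. A house in need is served with probability $7/16$ in $A$, but only $3/16$ in $B$.

Consider instead sending the generator to $A$ with probability $c_A\mathbf 1[c_B>0]/6$, to $B$ with probability $c_B\mathbf 1[c_A>0]/6$, and otherwise nowhere. Let $\mu_A,\mu_B$ be the mean demands and $\pi_A,\pi_B$ the probabilities of nonzero demand. When the generator is in $A$, it serves a house in need there with probability $\pi_A/\mu_A$. The overall probability of service in $A$ is therefore
$$\frac{\mu_A\pi_B}{6}\cdot\frac{\pi_A}{\mu_A}=\frac{\pi_A\pi_B}{6}.$$
By symmetry it is the same in $B$, *whatever the two distributions are*. This rule is perfectly fair but wasteful, achieving $1/24$ in our example. Our goal is to keep the exactness and remove the waste.

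## 3 Formal model and related work

### 3.1 Model detail

There are $N\ge2$ groups and a budget $R>0$. Group $i$ has weekly demand $C_i\ge 0$, with mean $0<\mu_i<\infty$. We write $M=\sum_i\mu_i$. Following [5], a candidate in a group holding $v$ units is served with probability
$$q_i(v)=\frac{\mathbb E\min(C_i,v)}{\mu_i}=\frac1{\mu_i}\int_0^v P(C_i>w)\,dw .$$
This function is continuous and concave, increases from 0 to 1, and has slope at most $1/\mu_i$. Its inverse $v_i(u)=\inf\{v:q_i(v)\ge u\}$ is therefore convex, with slope at least $\mu_i$. A planner who knows the distributions can achieve the common probability of service
$$q^*=\max\Big\{u\in[0,1]:\sum_i v_i(u)\le R\Big\},$$
and $q^*M$ is the largest utilization of a fair allocation.

Our planner sees only a *record* of all demands in $m$ past weeks. A *rule* is a randomized map from records to allocations $V_1,\dots,V_N\ge0$ that always satisfy $\sum_iV_i\le R$. In the coming week, a candidate in group $i$ is served with probability
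$$\bar q_i=\frac{\mathbb E\min(C_i,V_i)}{\mu_i}=\mathbb E\,q_i(V_i).$$
This is the definition of [5] applied to a probabilistic allocation. If the rule is rerun every week on the latest $m$ weeks, then $\bar q_i$ is almost surely the long-run fraction of the group's candidates who are served, by the law of large numbers for $m$-dependent sequences.

A rule is **perfectly fair** if $\bar q_1=\dots=\bar q_N$ for every choice of distributions in the class under consideration. The **shortfall** of any rule is $q^*-\min_i\bar q_i$, which is nonnegative by Jensen's inequality. A perfectly fair rule with shortfall $\varepsilon$ has utilization $(q^*-\varepsilon)M$.

**Assumptions.** Weeks are independent and identically distributed. Except in Section 7.2, groups are independent. Except in Section 6, group $i$ has a known size $K_i$, and $C_i$ may have any distribution on $[0,K_i]$ with positive mean.

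Allocations may be fractional. When demands and $R$ are integers, this loses nothing. Let $S_i=V_1+\dots+V_i$, draw $\xi$ uniformly from $[0,1)$, and give group $i$ the amount $\lfloor S_i+\xi\rfloor-\lfloor S_{i-1}+\xi\rfloor$. This standard rounding respects the budget. It also preserves $\bar q_i$, because $q_i$ is linear between integers.

### 3.2 Related work

An order statistic covers a fresh sample with a known probability. This fact goes back to Wilks [16] and underlies conformal prediction [15]. Applied within each group, it gives group-wise guarantees on coverage [14] and on more general risks [1]. Those methods fix the level in advance and let the thresholds be as large as necessary. Here the thresholds must fit a shared budget on every record, so the level must depend on the data. This breaks the usual rank argument.

Our repair borrows McAfee's *trade reduction* [11], in the form that Babaioff and Walsh [3] use for supply chains. It was designed to make truthful auctions run without a deficit. We have not seen it used to equalize coverage.

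Exact constraints have been met from samples in other problems. Arsenis and Kleinberg [2] obtain individually fair, constant-competitive stopping rules from one or two samples per distribution. Dughmi et al. [6] obtain exact incentive compatibility from a random number of samples, using Bernoulli factories. Dütting, Feldman and Molina [8] use rank thresholds in fair prophet inequalities, and prove impossibility results for sample access. Our Theorem 5 is in the spirit of Bahadur and Savage [4], and the degree argument in Theorem 7 is in the spirit of Halmos [9].

## 4 Perfect fairness from any finite record

The function $q_i$ is itself a distribution function, known in renewal theory as the equilibrium distribution of $C_i$. We call a sample from it a *ticket*. A ticket can be read as a random candidate's position in the queue: she is served when her position is below the allocation. Although $\mu_i$ is unknown, exact tickets are easy to produce.

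**Lemma 1.** *For each group $i$ and past week, draw $X$ uniformly from $[0,K_i]$, and keep it if it is less than that week's demand. Each draw is kept with probability $\mu_i/K_i$. Given which draws are kept, their values are independent, and those of group $i$ have distribution function $q_i$.*

*Proof.* The pairs of draws and demands are independent, and for $0\le v\le K_i$,
$$P(X\le v,\ X<C_i)=\frac1{K_i}\int_0^vP(C_i>w)\,dw=\frac{\mu_i}{K_i}\,q_i(v).\qquad\square$$

Tickets are almost surely positive and distinct, and we assume this from now on.

**The ticket rule**, with an integer parameter $n\ge1$:

1. Produce tickets as in Lemma 1. Call a group *thin* if it has fewer than $n$. Every other group keeps its first $n$ tickets $W_{i,1},\dots,W_{i,n}$ and sorts them into a list $W_{i,(1)}<\dots<W_{i,(n)}$. For a thin group, set $W_{i,(k)}=K_i$ for all $k$.
2. Call row $k\in\{1,\dots,n\}$ *affordable* if $\sum_iW_{i,(k)}\le R$. Let $\hat k$ be the last affordable row, or 0 if there is none.
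3. For each group $i$ that is not thin, replace $W_{i,n}$ by 0 and re-sort its list, leaving all other lists in their original state. Let $k_i$ be the last affordable row after this change. Give group $i$ the $k_i$-th entry of its modified list, or nothing if $k_i=0$.
4. Give each thin group $K_i$ with probability $(\hat k-1)^+/n$, and nothing otherwise.

**Theorem 1.** *For every $m$, every $n$ and all demand distributions on $[0,K_i]$, the ticket rule respects the budget, and*
$$\bar q_1=\dots=\bar q_N=\frac{\mathbb E(\hat k-1)^+}{n}.$$

### 4.1 Illustrative example

Let $R=2$ and $n=4$, with the following lists. The last ticket issued to each village is in bold.

| Row | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Village $A$ | 0.2 | **0.5** | 0.9 | 1.4 |
| Village $B$ | 0.3 | 0.8 | 1.0 | **2.6** |
| Cost | 0.5 | 1.3 | 1.9 | 4.0 |

Here $\hat k=3$. The modified list of $A$ is $(0,0.2,0.9,1.4)$, and that of $B$ is $(0,0.3,0.8,1.0)$. In each case the last affordable row is still the third, so the allocation is $(0.9,0.8)$.

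Intuitively, tickets are sellers, and a buyer will pay up to $R$ for each bundle consisting of one seller from every group. Trade reduction cancels the last affordable bundle, so every group has the same number $(\hat k-1)^+$ of winners. The allocation $V_i$ is the price below which the last ticket of group $i$ would win. The absence of a deficit becomes our budget constraint, and the equal number of winners becomes fairness.

### 4.2 Proof of general property

Fix a group $i$ that is not thin. Let $r$ be the rank of $W_{i,n}$ in its original list, and put $W_{j,(0)}=0$ for all $j$. The modified list has entries
$$W'_{(k)}=\begin{cases}W_{i,(k-1)}&k\le r,\\ W_{i,(k)}&k>r.\end{cases}\tag{1}$$

**Lemma 2.** $V_i\le W_{i,(\hat k)}$.

*Proof.* No entry has increased, so $k_i\ge\hat k$. If $k_i=\hat k$, the claim is immediate. If $k_i>\hat k$, then row $k_i$ became affordable only through the change. By (1), $k_i\le r$ and $V_i=W_{i,(k_i-1)}$. If $k_i=1$, this is 0. Otherwise, the original row $k_i-1$ is entrywise at most the modified row $k_i$. It is therefore affordable, and $k_i-1\le\hat k$. $\square$

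**Lemma 3.** $W_{i,n}<V_i$ *if and only if* $r<\hat k$.

*Proof.* If $r<\hat k$, then rows $\hat k,\dots,n$ are unchanged. So $k_i=\hat k$ and $V_i=W_{i,(\hat k)}>W_{i,n}$. Conversely, if $V_i>W_{i,n}=W_{i,(r)}$, then (1) forces $k_i>r$. Row $k_i$ is then unchanged, so it was already affordable, and $\hat k\ge k_i>r$. $\square$

*Proof of Theorem 1.* The bound of Lemma 2 also holds for thin groups. The total allocation is thus 0 if $\hat k=0$, and otherwise at most the cost of row $\hat k$.

For fairness, condition on which draws were kept. If group $i$ is not thin, then $V_i$ is computed without the value of $W_{i,n}$, which is an independent sample from $q_i$. Hence
$$\mathbb E\,q_i(V_i)=P(W_{i,n}<V_i)=P(r<\hat k)=\mathbb E(\hat k-1)^+/n .$$
The last step holds because the sorted lists determine $\hat k$, and $r$ is uniform on $\{1,\dots,n\}$ given those lists. A thin group obtains the same value, since $q_i(K_i)=1$ and $q_i(0)=0$. Averaging over the conditioning completes the proof. $\square$

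The rule can also be used when only met demand is observed, as in [7], provided $K_i\le R$ for all $i$. Visit the groups cyclically from a random starting group, giving the visited group $K_i$ units. In each such week, every group has probability of service $1/N$. After $Nm$ weeks the planner holds a full record and can switch to the ticket rule. This learner is perfectly fair in every week.

## 5 Tight bounds on the shortfall

The ratio $\mu_i/K_i$ is the probability that a random member of group $i$ is in need. In this section it is at least $p$ for every group, and
$$L=\ln\min\{N,1/p\}.$$

### 5.1 Shortfall bounded independently of the number of groups

**Theorem 2.** *Let $p\le1/2$ and $n=\lfloor pm/2\rfloor\ge1$. If $\mu_i\ge pK_i$ for all $i$, the ticket rule has shortfall at most $10\sqrt{L/n}$.*

The value of $p$ is used only to choose $n$. A wrong guess may reduce utilization, but by Theorem 1 it cannot affect fairness.

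We use two Chernoff bounds. For $Y\sim\mathrm{Bin}(n,\theta)$ and $\theta'>\theta$,
$$P(Y\le n\theta/2)\le e^{-n\theta/8},\qquad P(Y\ge n\theta')\le e^{-n(\theta'-\theta)^2/(2\theta')}.$$
For a group that is not thin, the numbers $U_{i,k}=q_i(W_{i,(k)})$ are the order statistics of $n$ independent uniform variables, and $W_{i,(k)}=v_i(U_{i,k})$. Put $G_i=\max_k(U_{i,k}-k/n)^+$. The Dvoretzky–Kiefer–Wolfowitz inequality, with Massart's constant [10], gives
$$P(G_i>x)\le2e^{-2nx^2},\qquad\text{and hence}\qquad \mathbb E\,G_i\le\sqrt{\pi/(2n)}.$$

We treat few groups and many groups in separate lemmas.

**Lemma 4.** *Given that no group is thin, $\mathbb E(\hat k-1)^+/n\ge q^*-5\sqrt{(\ln N)/n}$.*

*Proof.* Let $G=\max_iG_i$. If $k/n\le q^*-G$, then $W_{i,(k)}\le v_i(q^*)$ for every $i$, so row $k$ is affordable. Thus $(\hat k-1)^+/n\ge q^*-G-2/n$. With $x_0=\sqrt{(\ln N)/n}$,
$$\mathbb E\,G\le x_0+\int_{x_0}^\infty2Ne^{-2nx^2}dx\le x_0+\frac1N\sqrt{\frac{\pi}{2n}}\le x_0+\frac1{\sqrt n}.$$
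Finally, $3/\sqrt n\le4x_0$ because $N\ge2$. $\square$

With many groups, some will overestimate their needs. The next lemma shows that savings in the other groups pay for these errors.

**Lemma 5.** *Let $\ell=\ln(1/p)$ with $p\le 1/2$. Suppose that $\mu_i\ge pK_i$ for all $i$, and that each group is thin with probability at most $\eta$. Then the shortfall is at most*
$$4\sqrt{\ell/n}+3.1/\sqrt n+2/n+2\eta/p .$$

*Proof.* Set
$$\delta=2\sqrt{\ell/n},\qquad a=q^*-\delta,\qquad s=1-a,\qquad k_0=\lfloor n(a-\delta)\rfloor .$$
If $k_0<1$, then $q^*<2\delta+1/n$ and we are done. Otherwise $0<a<1$ and $\delta\le s\le1$.

For all $u\in[0,1]$,
$$v_i(u)-v_i(a)\le\mu_i\Big[(u-a)+\frac{(u-a)^+}{ps}\Big].\tag{2}$$
For $u\le a$, this holds because $v_i$ has slope at least $\mu_i$. For $u>a$, it follows from convexity and $v_i(1)\le K_i\le\mu_i/p$.

Define $Z_i=G_i+(U_{i,k_0}-a)^+/(ps)$ if group $i$ is not thin, and $Z_i=2/p$ if it is. For $1\le k\le k_0$,
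$$W_{i,(k)}-v_i(a)\le\mu_i\,(k/n-a+Z_i).$$
This follows from (2) in the first case, and from $K_i\le\mu_i(2/p-1)$ in the second. Let $Z=\sum_i\mu_iZ_i/M$. Since $\sum_iv_i(a)\le R$, row $k$ is affordable whenever $k/n\le a-\max\{\delta,Z\}$. The shortfall is therefore at most
$$2\delta+\mathbb E Z+2/n.\tag{3}$$

It remains to bound $\mathbb EZ_i$. Suppose group $i$ is not thin, and let $0\le y\le s$. If $U_{i,k_0}>a+y$, then at least $n(s+\delta)$ of the uniform variables exceed $a+y$. Each does so with probability $s-y$. Using $\delta\le s$,
$$P(U_{i,k_0}>a+y)\le\exp\Big(-\frac{n(\delta+y)^2}{2(s+\delta)}\Big)\le e^{-\ell/s}\,e^{-ny^2/(4s)}.$$
Integrating over $y$ gives
$$\frac{\mathbb E(U_{i,k_0}-a)^+}{ps}\le\sqrt{\frac\pi n}\;e^{\ell}\,s^{-1/2}e^{-\ell/s}\le\sqrt{\frac\pi n},$$
because $s^{-1/2}e^{-\ell/s}$ is increasing on $(0,1]$ when $\ell\ge1/2$. Thus $\mathbb EZ_i\le\sqrt{\pi/(2n)}+\sqrt{\pi/n}+2\eta/p$. Substituting into (3) proves the lemma. $\square$

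*Proof of Theorem 2.* We may assume $n\ge100L$, since otherwise the bound exceeds 1. In particular $n\ge69$. The number of tickets in a group is binomial with mean at least $2n$. So the group is thin with probability at most $\eta=e^{-n/4}$, and $e^L\eta\le e^{-n/5}\le1/n$.

If $N\le1/p$, Lemma 4 bounds the shortfall by $5\sqrt{L/n}+N\eta\le5\sqrt{L/n}+1/n$. If $N>1/p$, Lemma 5 bounds it by $4\sqrt{L/n}+3.1/\sqrt n+4/n$. Since $L\ge\ln2$, both are at most $10\sqrt{L/n}$. $\square$

### 5.2 No rule does better

**Theorem 3.** *There is a universal constant $c>0$ with the following property. For all $N\ge2$ and $p\le1/4$, there are group sizes and a budget such that, for every $m$, every rule (fair or not) has worst-case shortfall at least*
$$c\,\min\Big\{1,\sqrt{L/(pm)}\Big\}$$
*over distributions with $\mu_i\ge pK_i$. This holds even for integer demands.*

The idea is to create groups in which any allocation beyond one unit is mostly wasted. A good rule must usually avoid this excess. It must nevertheless supply the excess to a group whose rare disasters are slightly more frequent, and its expected excess cannot change that abruptly.

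*Proof.* Set
$$g=\min\{N-1,\lfloor1/(4p)\rfloor\},\qquad J=2g+1,\qquad K=\lfloor3/p\rfloor,\qquad R=2g.$$
Then $g\ge1$, $8g\ge e^L$, $J<K$ and $K-3\ge2/p$.

There are $N-g$ *steady* groups, each with constant demand equal to its size $3g/(N-g)$. There are $g$ *risky* groups of size $K$. Multiplying all demands, sizes and the budget by $N-g$ makes them integers, and changes nothing else.

Let $\mathcal D_\omega$ be the distribution on the values $1,J,K$ with probabilities proportional to $1-\frac1{2g},\ \frac1{2g},\ \omega$. Its mean is $(2+\omega K)/(1+\omega)$.

Suppose a rule always has shortfall at most $\varepsilon>0$, and put $x=140000\,\varepsilon$. If $x>1/4$ we are done, so assume $x\le1/4$. For $j=0,1,2$, let
$$\omega_j=\frac{(1+x)^j}{K-3}.$$
Then $\omega_0\le p/2$ and $\omega_j\le p\le1/(4g)$. The mean of $\mathcal D_{\omega_j}$ is $3+d_j\ge pK$, where $d_j=((1+x)^j-1)/(1+\omega_j)$. Thus
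$$d_0=0,\qquad 0.8x\le d_1\le x,\qquad d_2\le2.25x .$$
Under each of these distributions, $\sigma=P(C>1)$ lies in $[\frac1{2g},\frac3{4g}]$, and
$$\mathbb E\min(C,v)\le\min(v,1)+\sigma(v-1)^+,\quad\text{with equality for }v\le J.\tag{4}$$

In instance 0, every risky group has distribution $\mathcal D_{\omega_0}$. In instance $j\in\{1,2\}$, one risky group $i$, chosen below, has $\mathcal D_{\omega_j}$ instead.

*The benchmark.* We claim that in instance $j$,
$$q^*\ge\tfrac13-y,\qquad\text{where } y=2d_j/27.\tag{5}$$
The groups other than $i$ reach level $\frac13-y$ using $(6g-3)(\frac13-y)$ units. This leaves $1+(6g-3)y\le J$ units for group $i$. By (4), its expected number served is at least $1+\frac32y$. This equals $1+\frac{d_j}3-3y$, which is at least $(3+d_j)(\frac13-y)$, as required.

*The excess.* For a risky group $h$, let $f_h=\mathbb E(V_h-1)^+$. By (4), $\mu_h\bar q_h\le\mathbb E\min(V_h,1)+\sigma f_h$. It follows that
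$$\sigma f_h\ge\mu_h\bar q_h-1\qquad\text{and}\qquad\mathbb EV_h\ge3\bar q_h+f_h/4.\tag{6}$$
Steady groups satisfy $\mathbb EV_h\ge\mu_h\bar q_h$. Summing over all groups, and using the budget and (5), we obtain
$$\sum_{h\text{ risky}}f_h\le24g\Big(\frac13-\min_h\bar q_h\Big)\le24g\Big(\frac{2d_j}{27}+\varepsilon\Big).\tag{7}$$

Choose $i$ to be a risky group with the smallest excess in instance 0, and write $f^{(j)}$ for its excess in instance $j$. Then (7) gives
$$f^{(0)}\le24\varepsilon,\qquad f^{(2)}\le5gx .$$
In instance 1, (5) and (6) give
$$\sigma f^{(1)}\ge(3+d_1)\Big(\frac13-\frac{2d_1}{27}-\varepsilon\Big)-1\ge\frac{5d_1}{54}-4\varepsilon\ge\frac x{16}.$$
Hence $f^{(1)}\ge gx/12$.

*Comparing the instances.* Take a record $D$ in which group $i$ has demand $K$ exactly $z$ times. Its probability $P_j(D)$ in instance $j$ is $\omega_j^z(1+\omega_j)^{-m}$ times a factor that does not depend on $j$. Since $\omega_1^2=\omega_0\omega_2$, we have $P_1(D)^2=\rho^mP_0(D)P_2(D)$, where
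$$\rho=\frac{(1+\omega_0)(1+\omega_2)}{(1+\omega_1)^2}=1+\frac{\omega_0x^2}{(1+\omega_1)^2}\le e^{px^2/2}.$$
The expected excess given $D$ is nonnegative and is the same in all three instances. The Cauchy–Schwarz inequality therefore gives $(f^{(1)})^2\le\rho^mf^{(0)}f^{(2)}$. Combining our bounds,
$$e^{pmx^2/2}\ge\frac{(gx/12)^2}{24\varepsilon\cdot5gx}=\frac{gx}{17280\,\varepsilon}\ge8g\ge e^L .$$
Thus $140000\,\varepsilon\ge\sqrt{2L/(pm)}$. $\square$

Theorems 1–3 together show that, for $p\le 1/4$, the optimal worst-case shortfall is $\Theta(\min\{1,\sqrt{L/(pm)}\})$, with or without the requirement of perfect fairness.

## 6 Perfect fairness for certain families of unbounded distributions

The families studied in [5] have no upper bound $K_i$, so Lemma 1 does not apply to them.

### 6.1 Exponential and Weibull distributions admit perfect fairness

**Theorem 4.** *Let $P(C_i>v)=e^{-(v/\lambda_i)^\beta}$, with known shape $\beta>0$ and unknown scales $\lambda_i$. Put $h=\lceil1/\beta\rceil$, and suppose $n=\lfloor m/h\rfloor\ge1$. Then there is a perfectly fair rule with shortfall at most $5\sqrt{(\ln N)/n}$.*

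*Proof.* A ticket $W$ has density proportional to $e^{-(w/\lambda_i)^\beta}$. Equivalently, $(W/\lambda_i)^\beta$ has the $\mathrm{Gamma}(1/\beta)$ distribution.

Take $h$ past demands $c_1,\dots,c_h$ of group $i$. The sum $\sum_t(c_t/\lambda_i)^\beta$ has the $\mathrm{Gamma}(h)$ distribution. Draw an independent $\xi\sim\mathrm{Beta}(1/\beta,h-1/\beta)$, taking $\xi=1$ if $h=1/\beta$. Multiplying the sum by $\xi$ yields a $\mathrm{Gamma}(1/\beta)$ variable. Therefore $(\xi\sum_tc_t^\beta)^{1/\beta}$ is a ticket, and computing it does not require $\lambda_i$.

Each group obtains $n$ independent tickets in this way. Run steps 2 and 3 of the ticket rule on them. The proofs of Theorem 1 and Lemma 4 apply with no thin groups. $\square$

For Exponential demand, the past demands are themselves the tickets. Since the Price of Fairness is 1 for these families [5, Section 5], the rule approaches the *unconstrained* maximum utilization while being perfectly fair at every sample size.

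### 6.2 Power law distributions do not

For the power laws of [5], $P(C_i>v)=(1+v)^{-b_i}$ with $b_i>1$, and $q_i(v)=1-(1+v)^{1-b_i}$. Here the slightest uncertainty about a single exponent rules out perfect fairness.

**Theorem 5.** *Fix $b_2,\dots,b_N>1$ and a nonempty open interval $I\subset(1,\infty)$. For any $m$, a rule that is perfectly fair for all $b_1\in I$ almost surely allocates nothing.*

*Proof.* Let $\mathbb E_1$ denote expectation when group 1's record is drawn with exponent 1. This is a valid distribution, although its mean is infinite. Let $S$ be the sum of $\ln(1+c)$ over the $m$ recorded demands $c$ of group 1. Under $\mathbb E_1$, the variable $S$ has the $\mathrm{Gamma}(m)$ distribution, and the record for exponent $b$ has likelihood ratio $b^me^{-(b-1)S}$. So for $j\ge2$,
$$\bar q_1(b)=\mathbb E_1\big[b^me^{-(b-1)S}\big(1-(1+V_1)^{1-b}\big)\big],\qquad\bar q_j(b)=\mathbb E_1\big[b^me^{-(b-1)S}q_j(V_j)\big].$$
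Because $0\le V_1\le R$, both right-hand sides are holomorphic on $\operatorname{Re}b>0$. They agree on $I$, so they agree at $b=1$, where the first vanishes. Thus $V_j=0$ almost surely under $\mathbb E_1$, and hence under every exponent. Fairness then forces $V_1=0$ as well. $\square$

## 7 Two assumptions that matter when distributions are unknown

In this section demands are integers in $\{0,\dots,K_i\}$.

### 7.1 The whole budget cannot always be spent

With known distributions, a fair allocation can be extended to use the entire budget [5]. The ticket rule may leave resources unused, and in general this cannot be avoided.

**Theorem 6.** *Suppose $K_1\ge2$ and $R<K_1$. A perfectly fair rule gives nothing to any group on every record in which group 1 never had positive demand.*

*Proof.* Fix distributions of full support for the other groups. Let group 1 have demand $c\in\{1,K_1\}$ with probability $\eta$, and 0 otherwise. Then $\bar q_1=\mathbb E\min(1,V_1/c)$.

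As $\eta\to0$, the distribution of the record converges to the same limit for both values of $c$, namely the one in which group 1's record is all zeros. Write $\mathbb E_0$ for expectation under this limit. Fairness gives, for every $j\ge2$,
$$\mathbb E_0\min(1,V_1)=\mathbb E_0\,q_j(V_j)=\mathbb E_0[V_1/K_1].$$
But $V_1/K_1<\min(1,V_1)$ whenever $0<V_1\le R$. So $V_1=0$ almost surely, and then $V_j=0$ almost surely for all $j$. Every record in the statement has positive probability under $\mathbb E_0$. $\square$

### 7.2 Correlated demand requires $N$ weeks

With known distributions, utilization and fairness depend only on the marginals, so correlation between groups is irrelevant. With unknown distributions it is not.

**Theorem 7.** *Let $R$ be an integer with $1\le R<K_i$ for all $i$.*

1. *If groups are independent, then for $m=1$ there is a perfectly fair rule with $\bar q_i>0$ on every instance.*
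2. *If the demands within a week may have any joint distribution, such a rule exists for $m\ge N$. For $m<N$, every perfectly fair rule has $\bar q_i=0$ on every instance.*

*Proof.* Given independent observations $c_1,\dots,c_N$, one per group, choose at most one group to receive a single unit. Choose group $i$ with probability
$$\frac{c_i\prod_{j\ne i}\mathbf 1[c_j>0]}{\sum_jK_j}.$$
As in Section 2, every group has $\bar q_i=\prod_jP(C_j>0)/\sum_jK_j>0$. For independent groups, one week supplies these observations. In general, take $c_j$ from week $j$.

For the lower bound, treat the joint probability mass function $F$ as a vector of variables. The tail probabilities $T_{ik}=P(C_i\ge k)$, for $1\le k\le K_i$, are linearly independent linear forms in $F$, and $\mu_i=\sum_kT_{ik}$. The expected number served in group $i$ is
$$H_i=\sum_{k=1}^RT_{ik}\,A_{ik},\qquad A_{ik}=\mathbb E\min\{1,(V_i-k+1)^+\}.$$
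Each $A_{ik}$ is a homogeneous polynomial of degree $m$ in $F$, or is zero.

Fairness says that $H_i\mu_j=H_j\mu_i$ on the interior of the probability simplex. By homogeneity, this is an identity of polynomials. The linear forms $\mu_i$ and $\mu_j$ are not proportional, so $\mu_i$ divides $H_i$. Hence $H_i=Q\mu_i$ for all $i$, where $Q$ is a single polynomial that is zero or homogeneous of degree $m$.

Choose linear coordinates that include all the $T_{ik}$. Setting $T_{i1}=\dots=T_{iR}=0$ makes $H_i$ vanish. It does not make $\mu_i$ vanish, since $K_i>R$, so it makes $Q$ vanish. Every monomial of $Q$ therefore contains one of $T_{i1},\dots,T_{iR}$, for each of the $N$ groups. Thus $m\ge N$ or $Q=0$. $\square$

More generally, assigning disjoint weeks to the groups extends Theorems 1 and 2 to correlated demand, with $\lfloor m/N\rfloor$ in place of $m$.

## 8 Conclusion

Perfect fairness under uncertain demand does not require knowing the demand distributions. For bounded, independent demand, a finite record makes the probabilities of service exactly equal, and the loss in utilization is of the order that any rule's worst-off group must suffer in the worst case.

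Several questions remain. We do not know the optimal shortfall for correlated demand, or which unbounded families admit useful perfectly fair rules. It would also be interesting to find a rule that is $\alpha$-fair on every instance and approaches the best $\alpha$-fair utilization at the optimal rate. Finally, our proof of fairness uses only a few properties of trade reduction, so other auctions without a deficit may yield exactly fair rules for richer constraints on supply.
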